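# Permutation Tests for Random Forests with Many Trees and Large Subsamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Coleman, Peng and Mentch proposed testing feature significance by exchanging trees between two random forests and comparing their test errors. Their main theorem asserts asymptotic validity on a fixed test set when the number of trees $B$, the subsample size $k$ and the sample size $n$ satisfy $Bk=o(\sqrt n)$. We show that this assertion fails as stated, since the type I error can tend to $1/2$. We then give a permutation test of the same hypothesis, using no more trees, that needs only $B\to\infty$ and $k=o(n)$. For bounded responses and predictions, its size tends to the nominal level at an explicit rate, uniformly over all base learners, data distributions and test sets. A moment bound suffices in the unbounded case. Above a detection threshold, which is essentially $1/B+k/n$ in the bounded case, its power is at least that of a $z$-test that knows the variance of the original statistic. Lower bounds show that this threshold and the two growth conditions are necessary.

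## 1 Introduction

Random forests (Breiman, 2001) are often used to decide which features matter for prediction. A natural approach is to grow one forest on the original data, grow a second with the features of interest muted, and compare their mean squared errors (MSEs) on a test set. Calibrating this comparison is difficult, because the trees share training observations and the variance of a forest is expensive to estimate.

Coleman, Peng and Mentch (2019), hereafter CPM, calibrate it by permuting trees between the forests, which requires only $2B$ trees. Their culminating result is Theorem 4 of the arXiv text, to which all our references point. Its growth conditions amount to $Bk=o(\sqrt n)$, so that with high probability no two subsamples overlap. Such a forest uses a vanishing fraction of the data, and the choice $k=n^{0.6}$ in CPM's experiments is excluded. Our goal is to remove this restriction while keeping the hypothesis and the computational budget.

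### 1.1 Permutation Tests

A permutation test is exact when the law of the data is invariant under the transformations used. For a weaker hypothesis, such as equality of two parameters, it can fail even asymptotically. Chung and Romano (2013) construct tests that are exact under invariance and asymptotically valid under the weaker hypothesis. Our test has both properties.

Changing the signs of estimates computed on disjoint batches goes back to Hartigan (1969). Canay, Romano and Shaikh (2017) prove validity when the batch estimates are asymptotically symmetric, and Ibragimov and Müller (2010) study the related $t$-test. We use this device. The work lies in building batch estimates that are unbiased for CPM's parameter, lose no first-order efficiency, and obey a central limit theorem for arbitrary base learners.

### 1.2 Related Work on Random Forests

Mentch and Hooker (2016) based inference on asymptotic normality of subsampled forests. Wager and Athey (2018) proved normality and consistent variance estimation for infinite forests of honest, regular trees. Peng, Coleman and Mentch (2022) obtained normality for general learners when $B=o(n/k)$ or under a variance-ratio condition; see also Leung (2024). A normal limit still needs a variance estimate before it yields a test. Xu, Zhu and Shao (2022) prove ratio consistency of an unbiased variance estimator for complete ensembles with $k=o(\sqrt n)$. The cheap bootstrap of RoyChowdhury and Lam (2026) covers finite ensembles with $k=o(n^{1/4})$ and negligible Monte Carlo error. For black-box learners, Luo and Barber (2024) show that assumption-free tests of risk have little power unless the sample is much larger than the training size.

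We borrow three further ideas. Sexton and Laake (2009) grow trees in small groups to measure uncertainty. Du et al. (2023) extrapolate squared risk from small ensembles to large ones. Rinaldo, Wasserman and G'Sell (2019) and Dai, Shen and Pan (2021) add noise to handle degenerate importance statistics.

Our main result, Theorem 2, requires no relation between $B$ and $k$, no variance-ratio condition, no convergence of the trees and no bound on the size of the test set. It also covers muting by a single shuffle of the rows. That is the scheme in CPM's algorithm, although it violates the independence between rows used in their proofs.

Section 2 describes the test, Section 3 establishes its level and power, and Section 4 gives lower bounds. Proofs not given in the text are in Appendix A.

## 2 Overview of the Testing Procedure

Let $Z_1,\dots,Z_n$ be iid rows with law $F$. A row holds covariates, a response and possibly knockoff covariates. Fix a test set with $N_t$ points and response vector $y$. All probabilities are conditional on this test set. On $\mathbb R^{N_t}$ put $\langle u,v\rangle=u^\top v/N_t$ and $|u|^2=\langle u,u\rangle$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

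A *tree* is any measurable map $T$ from $k$ ordered rows and a random seed to a vector of $N_t$ predictions. The muted rows are
$$Z_i^\pi=M(Z_i,Z_{\pi(i)}),$$
where $M$ is a measurable map and $\pi$ is an independent uniform permutation of $\{1,\dots,n\}$. For shuffling, $M$ takes the features of interest from its second argument. For exclusion or knockoffs, $M$ ignores its second argument, and we call the muting *row-wise*. A *problem* is a choice of $F$, $T$, $M$ and the test set. The problem, $k$ and $B\ge2$ may all depend on $n$.

In the *standard design*, used by CPM, one draws iid $\omega_j=(S_j,\xi_j,S_j',\xi_j')$ for $j\le B$. The four components are independent: $S_j$ and $S_j'$ are uniform $k$-tuples of distinct row labels, and $\xi_j$ and $\xi_j'$ are seeds with a common law. Set $T_j=T(Z_{S_j};\xi_j)$ and $T_j^\pi=T(Z^\pi_{S_j'};\xi_j')$, with averages $\bar T$ and $\bar T^\pi$. Define
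$$\hat\Delta=|\bar T^\pi-y|^2-|\bar T-y|^2,\qquad \Delta=\mathbb E\hat\Delta,\qquad s^2=\operatorname{Var}\hat\Delta,\qquad \epsilon=\frac1B+\frac kn .$$
CPM's hypotheses are
$$H_0:\Delta=0\qquad\text{and}\qquad H_1:\Delta>0 .$$
Let $z_\alpha=\Phi^{-1}(1-\alpha)$. We call $\Phi(\Delta/s-z_\alpha)$ the *oracle power*. It is the power of the $z$-test that knows $s$, when $\hat\Delta$ is exactly normal.

### 2.1 Testing Procedure

We first estimate $\Delta$ without bias from a small group of trees. Put
$$d_{ij}=\langle T_i^\pi-y,T_j^\pi-y\rangle-\langle T_i-y,T_j-y\rangle,\qquad \phi_{ij}=\Big(1-\frac1B\Big)d_{ij}+\frac{d_{ii}+d_{jj}}{2B}.$$
A *grove* is a group of $m\ge2$ pairs $(T_j,T_j^\pi)$, and its *score* is
$$H_m=\binom m2^{-1}\sum_{i<j\le m}\phi_{ij}.\tag{2.1}$$
Since $\hat\Delta=B^{-2}\sum_{i,j}d_{ij}$, we have $H_B=\hat\Delta$. Hence $\mathbb EH_m=\Delta$ for every $m$. The score costs $O(mN_t)$ operations, because $m^{-2}\sum_{i,j\le m}d_{ij}$ is the MSE difference of the grove.

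Given scores $V_1,\dots,V_G$ with average $\bar V$, draw independent uniform signs $\sigma_{jg}$ and set
$$\tilde p=\frac1{N_0+1}\Big[1+\sum_{j=1}^{N_0}\mathbf 1\Big\{\sum_g\sigma_{jg}V_g\ge\sum_gV_g\Big\}\Big].\tag{2.2}$$
Changing the sign of a grove score is the same as exchanging its original and muted trees. We write $\hat J$ for the permutation distribution function, that is, the distribution function of $G^{-1}\sum_g\sigma_{1g}V_g$ given the scores.

To make the scores independent, we grow the groves inside disjoint blocks of the data.

**Algorithm 1.** The inputs are $B$, $k$, $N_0$, an integer $G\ge2$ with $G\epsilon\le1/12$, and a noise level $\gamma\ge0$.

1. Set $b=\lfloor n/G\rfloor$, $\ell=1+\lceil 3Bk/(Gb)\rceil$ and $m=\lfloor B/(G\ell)\rfloor$. Fix $G$ disjoint blocks of $b$ rows.
2. In each block, repeat the following $\ell$ times independently.
   - Draw $\pi,\omega_1,\dots,\omega_m$ as in the standard design on the labels $1,\dots,n$.
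   - Assign distinct rows of the block, uniformly at random, to the labels in $\bigcup_{j\le m}(S_j\cup S_j'\cup\pi(S_j'))$.
   - Grow the $2m$ trees on the assigned rows and compute (2.1).
3. Let $V_g^0$ be the average of the $\ell$ scores in block $g$. Set $V_g=V_g^0+\gamma\sqrt G\,\eta_g$, with independent standard normal $\eta_g$.
4. Return $\tilde p$ from (2.2).

Since $Gb\ge n/2$, we have $\ell\le2+6Bk/n\le6B\epsilon$. It follows that
$$m\ge2,\quad \frac1m\le12G\epsilon,\quad 3mk\le b,\quad \ell\ge\max\Big(2,\frac{3Bk}n\Big),\quad \frac B{1+1/m}\le G\ell m\le B.\tag{2.3}$$
Thus the assignment in step 2 is possible, and at most $2B$ trees are grown. Because the rows are iid, each grove has exactly the law it has in the standard design. The $V_g$ are therefore iid with mean $\Delta$, so blocking leaves the hypothesis unchanged.

## 3 Theoretical Justification

Section 3.1 explains why the permutation scheme must change. Sections 3.2 and 3.3 analyze grove scores and block scores, and Section 3.4 derives the level and power. Throughout, $C$ denotes an absolute constant that may change from line to line, and subscripts indicate what else a constant depends on. In Sections 3.2–3.4 we assume $k/n\le1/12$.

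### 3.1 Exchangeability and Permutation Tests

Equal MSEs do not make the trees of the two forests exchangeable. CPM's test compares $\hat\Delta$ with its values after the $2B$ trees are split at random into two forests of size $B$. The following example satisfies the hypotheses of their Theorems 3 and 4.

**Proposition 1.** *There is a problem with a fixed distribution, a fixed test point and bounded trees for which $\Delta=0$ for all $n$, $k$ and $B$, and the following holds. If $B,k,N_0\to\infty$ and $Bk=o(\sqrt n)$, the rejection probability of CPM's test tends to $1/2$ at every level $\alpha\in(0,1)$.*

*Proof.* Let $X$ be Bernoulli$(1/2)$. Let $Y$ take the values $(-1,0,1)$ with probabilities $(0.3,0.2,0.5)$ given $X=1$ and $(0.7,0.2,0.1)$ given $X=0$. Mute $X$ by an independent copy, and take the test point $(x,y)=(1,0)$. The tree returns the response of the first subsampled row whose feature equals 1, or 0 if there is none. Both kinds of tree converge in law, with positive variances and with means $\pm0.2\ne y$.

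The marginal law of $Y$ is the law of $-Y$ given $X=1$. Conditioning each forest on its own features and subsamples shows that $\bar T^\pi\overset d=-\bar T$. Hence $\Delta=0$.

Now write
$$\hat\Delta=(\bar T^\pi-\bar T)(\bar T^\pi+\bar T).$$
Outside an event of probability at most $2B^2k^2/n$, the subsamples are disjoint, and then the trees are independent. So the first factor tends to $-0.4$ in probability. By the central limit theorem, the second factor has each sign with probability tending to $1/2$.

A random split leaves the second factor unchanged. It gives the first factor conditional mean zero and variance at most $4/B$. The p-value therefore tends to 0 when the second factor is negative, and to 1 when it is positive. ∎

CPM's argument linearizes each permuted MSE at the mean of its original forest. After permutation, however, both forests are centered at the pooled mean.

Algorithm 1 is exact in finite samples under the natural invariance.

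**Proposition 2.** *Suppose $M(z,z')=\iota(z)$, where $\iota\circ\iota$ is the identity and $\iota(Z_1)\overset d=Z_1$. Then Algorithm 1 satisfies $P(\tilde p\le\alpha)\le\alpha$ for every $\alpha$.*

This applies when the features of interest are conditionally independent of the response and $\iota$ swaps them with a fresh draw from their law given the other covariates (Candès et al., 2018). The rest of this section assumes no invariance.

### 3.2 Asymptotic Behavior of Trees

Our only assumption on the problem is a moment bound.

**Condition 1.** For some $q\in(2,\infty]$, $\ \nu:=\|\phi_{12}-\Delta\|_q<\infty$.

We assume it from now on and write
$$\delta=\nu\,\epsilon^{1-1/q}.$$
If $|T_1-y|$ and $|T_1^\pi-y|$ have $L^{2q}$ norms at most $K$, then $\nu\le4K^2$, whatever the value of $N_t$. In particular, if all predictions and test responses lie in $[0,1]$, then $\nu\le4$ with $q=\infty$. We call such a problem *bounded*. Every tree that averages responses in $[0,1]$, including CART, gives a bounded problem.

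Let $\mathcal F=\sigma(Z_1,\dots,Z_n,\pi)$. In the standard design the pairs of trees are iid given $\mathcal F$. For $i\ne j$ define
$$\theta=\mathbb E[\phi_{ij}\mid\mathcal F],\qquad \psi_i=\mathbb E[\phi_{ij}\mid\mathcal F,\omega_i]-\theta,\qquad \chi_{ij}=\phi_{ij}-\theta-\psi_i-\psi_j,$$
and let $v_0,v_1,v_2$ be their variances. Then $v_0+2v_1+v_2\le\nu^2$, and Hoeffding's decomposition given $\mathcal F$ reads
$$H_m=\theta+\frac2m\sum_{i}\psi_i+\binom m2^{-1}\sum_{i<j}\chi_{ij},\qquad s_m^2:=\operatorname{Var}H_m=v_0+\frac{4v_1}m+\frac{v_2}{\binom m2}.\tag{3.1}$$

Let $I_j=S_j\cup S_j'\cup\pi(S_j')$. For $J\subset\{1,\dots,B\}$, let $\mathcal G_J$ be generated by $\omega_j$, $\pi|_{S_j'}$ and $(Z_i)_{i\in I_j}$ for $j\in J$. This is the information used to grow the pairs in $J$. The next lemma takes the place of disjointness of the subsamples.

**Lemma 1.**

*(a) If $f\in L^2$ is $\mathcal G_J$-measurable, then $\operatorname{Var}\mathbb E[f\mid\mathcal F]\le5|J|(k/n)\operatorname{Var}f$.*

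*(b) $\big\|\mathbb E[\phi_{12}\mid\mathcal F,\omega_1]-\mathbb E[\phi_{12}\mid\mathcal G_{\{1\}}]\big\|_2^2\le5(k/n)\nu^2$.*

Applying (a) to $\phi_{12}$ and to $H_m$, and then using (3.1), gives
$$v_0\le\frac{10k}n\nu^2,\qquad v_0\le\frac{5mk}n s_m^2,\qquad s^2\le10\nu^2\epsilon.\tag{3.2}$$

We next separate from a grove score a part whose fourth moment is controlled by the actual variance of the score.

**Lemma 2.** *Let $2\le m\le B$, $mk\le n$ and $e_m=\nu m^{1/q-1}$. Then $H_m=\theta+A+R$, where $A$ and $R$ are functions of the data, $\pi$ and $\omega_1,\dots,\omega_m$, have mean zero given $\mathcal F$, and satisfy*
$$\|A\|_4\le C(s_m+e_m),\qquad \|R\|_2\le Ce_m,$$
$$\big\|\mathbb E[A^2\mid\mathcal F]-\mathbb EA^2\big\|_1\le C\sqrt{mk/n}\,(s_m+e_m)^2 .$$

### 3.3 Distribution of the MSE Scores

The variable $\phi_{12}$ uses at most $r=6k$ rows. Assign the labels in $I_1\cup I_2$ to $z_1,\dots,z_r$ by a uniform random injection. Let $\kappa(z_1,\dots,z_r)$ be the mean of $\phi_{12}$ over this injection and over $\pi,\omega_1,\omega_2$. Then $\kappa$ is symmetric and has mean $\Delta$, and Jensen's inequality gives $\|\kappa-\Delta\|_q\le\nu$. Define
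$$\kappa_1(z)=\mathbb E\kappa(z,Z_2,\dots,Z_r)-\Delta,\qquad \zeta=\mathbb E\kappa_1(Z_1)^2,\qquad h^2=r^2\zeta/n .$$
The number $h^2$ is the variance of the Hájek projection of $\hat\Delta$ onto the rows. It may be zero.

For Algorithm 1 put
$$\tau_0^2=\operatorname{Var}(V_1^0)/G,\qquad \tau^2=\operatorname{Var}\bar V=\tau_0^2+\gamma^2.$$
Blocking can increase the variance only by a term of second order in $\epsilon$.

**Lemma 3.** *We have $h^2+4v_1/B\le s^2$ and*
$$\frac{h^2}2+\frac{4v_1}B\ \le\ \tau_0^2\ \le\ \min\Big\{s^2,\ h^2+\frac{C\nu^2}B\Big\}+CG\nu^2\epsilon^2 .$$
*For row-wise muting, also $s^2\le h^2+4v_1/B+C\nu^2\epsilon^2$.*

The decomposition of Lemma 2 carries over to blocks.

**Lemma 4.** *In Algorithm 1, $V_g-\Delta=A_g+R_g$, where the pairs $(A_g,R_g)$ are iid and centered, and*
$$\|A_g\|_4\le C(\sqrt G\,\tau+G\delta),\qquad \|R_g\|_2\le C(\tau+G\delta).$$

### 3.4 Extension to Permutation Tests

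A deterministic bound connects these decompositions to the permutation distribution.

**Lemma 5.** *For $x,w\in\mathbb R^G$ let*
$$D(x,w)=\Big|\sum_gx_g^2-1\Big|+\Big(\sum_gx_g^4\Big)^{1/2}+\Big(\sum_gw_g^2\Big)^{1/2}.$$
*For independent uniform signs $\sigma_g$, the distribution function of $\sum_g\sigma_g(x_g+w_g)$ is uniformly within $CD(x,w)$ of $\Phi$.*

We first keep CPM's two forests and change only the permutation step. This repairs their theorem and widens its range from $Bk=o(\sqrt n)$ to $Bk=o(n)$.

**Theorem 1.** *In the standard design, form $G$ disjoint groves of $\lfloor B/G\rfloor$ pairs, and use their scores as the $V_g$ in (2.2). Suppose $Bk/n\to0$, $G,N_0\to\infty$, $s>0$ and $G\delta^2/s^2\to0$. Then*
$$(\hat\Delta-\Delta)/s\overset d\to\mathcal N(0,1),\qquad(\bar V-\hat\Delta)/s\overset p\to0 .$$
*If also $\Delta/s$ is bounded, then $\sup_t|\hat J(st)-\Phi(t)|\overset p\to0$ and*
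$$P(\tilde p\le\alpha)-\Phi(\Delta/s-z_\alpha)\to0.$$

If $\nu$ is bounded and $\sqrt B\hat\Delta$ has positive limiting variance, any diverging $G=o(B^{1-2/q})$ is allowed. Section 4 shows that the standard design cannot in general go further. Algorithm 1 can, and the following finite-sample bound is our main result.

**Theorem 2.** *Run Algorithm 1 on any problem satisfying Condition 1. Suppose $\tau>0$, and put*
$$\beta^2=\frac1G+\frac1{N_0}+\frac{G\delta^2}{\tau^2}.$$
*Then for every $\alpha\in(0,1)$ and every value of $\Delta$,*
$$\big|P(\tilde p\le\alpha)-\Phi(\Delta/\tau-z_\alpha)\big|\le C_\alpha\beta^{2/3},\tag{3.3}$$
*where*
$$\gamma^2+\frac{h^2}2+\frac{4v_1}B\le\tau^2\le s^2+\gamma^2+CG\delta^2.\tag{3.4}$$
*Moreover, the sampling and permutation distributions satisfy*
$$\sup_t|P(\bar V-\Delta\le\tau t)-\Phi(t)|\le C\beta^{2/3},\qquad \Big\|\sup_t|\hat J(\tau t)-\Phi(t)|\Big\|_2\le C\beta\Big(1+\frac{|\Delta|}\tau\Big).\tag{3.5}$$

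*Proof.* Lemma 3 gives (3.4). For the other claims we may assume that $\beta$ is below a small constant, which for (3.3) may depend on $\alpha$.

Using Lemma 4, set $x_g=A_g/(G\tau)$ and $w_g=R_g/(G\tau)$. Since $\delta/\tau\le\beta G^{-1/2}$ and $G^{-1/2}\le\beta$,
$$\|x_g\|_4\le CG^{-1/2},\qquad\|w_g\|_2\le C\beta G^{-1/2}.$$
We also have $\sum_g\mathbb E(x_g+w_g)^2=1$, so $|\sum_g\mathbb Ex_g^2-1|\le C\beta$. Furthermore, $\operatorname{Var}\sum_gx_g^2\le\sum_g\mathbb Ex_g^4\le C\beta^2$. Together these give
$$\|D(x,w)\|_2\le C\beta.\tag{3.6}$$

By the Berry–Esseen theorem, the distribution function of $\sum_gx_g$ is within $C\beta$ of $\Phi$. By Chebyshev's inequality, $P(|\sum_gw_g|>\beta^{2/3})\le C\beta^{2/3}$. As $(\bar V-\Delta)/\tau=\sum_g(x_g+w_g)$, the first bound in (3.5) follows.

Put $\lambda=\Delta/\tau$, so that $V_g/(G\tau)=x_g+w_g+\lambda/G$. Lemma 5 gives
$$\sup_t|\hat J(\tau t)-\Phi(t)|\le C\big(D(x,w)+|\lambda|G^{-1/2}\big).\tag{3.7}$$
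With (3.6), this proves the second bound in (3.5).

Suppose now that $|\lambda|\le\beta^{-1/3}$. Given the scores, the count in (2.2) is binomial, so $\tilde p$ is within $CN_0^{-1/2}\le C\beta$ of $1-\hat J(\bar V-)$ in $L^2$. By (3.6), (3.7) and Chebyshev's inequality,
$$\big|\tilde p-\big(1-\Phi(\bar V/\tau)\big)\big|\le C\beta^{2/3}$$
outside an event of probability $C\beta^{2/3}$. Off that event, $\{\tilde p\le\alpha\}$ lies between the two events $\{\bar V/\tau\ge z_\alpha\pm C_\alpha\beta^{2/3}\}$. The first bound in (3.5) now gives (3.3).

For larger $|\lambda|$, note that the $j$th indicator in (2.2) equals $\mathbf 1\{\sum_{g:\sigma_{jg}=-1}V_g\le0\}$. Thus $\tilde p$ cannot increase when a positive constant is added to all scores. The preceding argument applies to the scores shifted so that $\lambda=\pm\beta^{-1/3}$. At these two values, $\Phi(\lambda-z_\alpha)$ is within $C_\alpha\beta^{2/3}$ of 1 and 0 respectively. Monotonicity extends (3.3) to every $\lambda$. ∎

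**Corollary 1.** *Let $B\to\infty$ and $k=o(n)$. Run Algorithm 1 with $N_0\to\infty$ and any $G\to\infty$ such that $G\epsilon\le1/12$.*

*(a) Fix $q$ and $K$, and take $\gamma=G\epsilon^{1-1/q}$. Uniformly over all problems with $\nu\le K$,*
$$|P(\tilde p\le\alpha)-\alpha|\le C_{\alpha,K}\big(G^{-1}+N_0^{-1}\big)^{1/3}\qquad\text{if }\Delta=0,$$
$$P(\tilde p\le\alpha)\ge\Phi\Big(\frac{\Delta}{s+C_K\gamma}-z_\alpha\Big)-o(1)\qquad\text{if }\Delta>0 .$$
*In particular, the power is at least the oracle power minus $o(1)$ whenever $s/\gamma\to\infty$.*

*(b) Take $\gamma=0$, and suppose $(h^2+v_1/B)/(G\delta^2)\to\infty$. Then the rejection probability tends to $\alpha$ under $H_0$, and under $H_1$ it is at least the oracle power minus $o(1)$. For row-wise muting, the condition is equivalent to $s^2/(G\delta^2)\to\infty$.*

*Proof.* In (a), $G\delta^2/\tau^2\le K^2/G$ and $\tau\le s+C_K\gamma$. In (b), Lemma 3 gives $\beta\to0$, $\tau\le(1+o(1))s$ and the stated equivalence. Apply (3.3) in both cases. ∎

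*Remark.* Part (a) covers all bounded problems at once, for example with $G=\lceil\log(1/\epsilon)\rceil$. Part (b) shows when the added noise can be omitted. Consider bounded problems with $v_1$ bounded away from zero. In CPM's regime $Bs^2=4v_1+o(1)$, so this is their positive limiting variance. Then (b) applies, with slowly growing $G$, whenever $B=o((n/k)^2)$. For $k=n^{0.6}$ this allows $B=o(n^{0.8})$. If also $n\zeta\to\infty$, it applies for every $B\to\infty$.

## 4 Limits of Testing with Random Forests

We first show that the subsampling design had to change. The next result covers every calibration based on tree predictions and subsample labels, including tree permutations and jackknife variance estimates.

**Proposition 3.** *Suppose $k/\sqrt n\to\infty$, $Bk/n\to\infty$ and $B=o((n/k)^{3/2})$. There is a family of sequences of problems, all covered by Corollary 1(b) with a common $G$, with the following property. Let a test use only the predictions and subsample labels of the standard design. If its power is at least the oracle power minus $o(1)$ along every alternative sequence in the family, then*
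$$\sup_{\text{null sequences in the family}}\ \liminf_{n\to\infty}P(\text{reject})\ge\frac12 .$$

By Corollary 1(a), the power of Algorithm 1 tends to one when $\Delta/(s+G\epsilon^{1-1/q})\to\infty$, where $G$ may diverge arbitrarily slowly. The term $\epsilon^{1-1/q}$ cannot be reduced. Call a test *black-box* if it sees only the data and the predictions of at most $2B$ trees, grown with fresh unobserved seeds on subsamples that it may choose adaptively. The proof of the next result adapts the contamination arguments of Bahadur and Savage (1956) and Luo and Barber (2024).

**Proposition 4.** *For all $k\le n$, $B\ge2$, $q\in(2,\infty]$ and $a\in(0,1/2]$, there are two problems with $\nu\le5$, both bounded if $q=\infty$, such that:*

- *the first has $\Delta=0$;*
- *the second has $s=0$ and $\Delta\ge a\epsilon^{1-1/q}/4$;*
- *the rejection probabilities of any black-box test on the two problems differ by at most $3a$.*

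Consequently, a uniformly valid black-box test can be uniformly consistent against every fixed separation $\Delta\ge c>0$ only if $B\to\infty$ and $k=o(n)$.

Finally, with enough trees, Algorithm 1 has the best possible local power, even compared with tests that know the learner and have unlimited computation. The proof is the usual tilting argument for power envelopes (van der Vaart, 1998, Chapter 25), applied to a kernel of growing order.

**Proposition 5.** *Let $k=o(n)$. For each $n$ fix $T$, $M$ and a test set, with predictions and test responses in $[0,1]$. Let $\Psi_n$ be any randomized tests with*
$$\limsup_n\ \sup_{F:\,\Delta(F)=0}\mathbb E_F\Psi_n\le\alpha.$$
*If the laws $F_n$ satisfy $nh/k\to\infty$ and $\Delta/h\to u\in(0,\infty)$, then*
$$\limsup_n\mathbb E_{F_n}\Psi_n\le\Phi(u-z_\alpha).$$
*The test of Corollary 1(a), with $q=\infty$, attains this bound if $1/B+G^2\epsilon^2=o(h^2)$.*

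## 5 Discussion

Equality of the expected test errors of two forests can be tested by permutation throughout the range $B\to\infty$, $k=o(n)$, with no more trees than the two forests contain. When $Bk=o(n)$, the existing forests can be reused if whole groves are exchanged. For larger forests, growing the groves in disjoint blocks restores independence while preserving the hypothesis and the first-order power.

Three limitations remain. First, for unbounded predictions our sufficient condition asks for slightly more than four moments, whereas CPM ask for three. Second, the constants have not been optimized and we report no simulations. With the five blocks needed for a test at level $0.05$, the requirement $G\epsilon\le1/12$ already forces $n/k>60$. Third, the hypothesis concerns predictive accuracy. Outside the setting of Proposition 2, a rejection need not imply conditional dependence, since noise features can improve a forest (Mentch and Zhou, 2022).

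## Appendix A: Proofs of Technical Results

We use two elementary inequalities. If $W_1,\dots,W_m$ are iid and centered given a $\sigma$-field $\mathcal H$, expanding the fourth power gives
$$\mathbb E\Big(\frac1m\sum_iW_i\Big)^4\le\frac3{m^2}\mathbb E\big(\mathbb E[W_1^2\mid\mathcal H]^2\big)+\frac{\mathbb EW_1^4}{m^3}\le\frac{4\,\mathbb EW_1^4}{m^2}.\tag{A.1}$$
For any random variable $W$, any $L>0$ and any finite $q>2$,
$$\mathbb E\big[W^2\mathbf 1\{|W|>L\}\big]\le L^{2-q}\,\mathbb E|W|^q.\tag{A.2}$$
When $q=\infty$ or $\nu=0$, the tails to which we apply (A.2) are zero.

**Proof of Proposition 2.** Apply $\iota$ to every row of a block, and exchange $(S_j,\xi_j)$ with $(S_j',\xi_j')$ in each of its groves. The scores depend on the row assignment only through its restriction to $\bigcup_j(S_j\cup S_j')$, which is a uniform injection. So this transformation preserves the joint law of everything that determines $V_g^0$. It exchanges $T_j$ with $T_j^\pi$ and therefore negates $V_g^0$.

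Hence the $V_g$ are independent and symmetric. Given their absolute values, $\sum_gV_g$ and the $N_0$ signed sums in (2.2) are iid. The rank p-value (2.2) is therefore valid. ∎

**Proof of Lemma 1.** *Step 1: permutations.* Let $\pi$ be a uniform bijection between two sets of size $N\ge2$. Let $w=w(\pi)$ be centered, and let $S$ be an independent uniform $t$-subset of the domain. We claim that
$$\mathbb E\big(\mathbb E[w\mid S,\pi|_S]^2\big)\le\frac t{N-1}\mathbb Ew^2.\tag{A.3}$$
This is the known spectral gap bound for block shuffles (see Bristiel and Caputo, 2021). We include a proof.

Put $w_i(x)=\mathbb E[w\mid\pi(i)=x]$. Let $(\cdot,\cdot)$ be the inner product for the uniform law on the range, and set $c=\sum_i(w_i,w_i)$. For $i\ne j$,
$$\mathbb E\big[w_i(\pi(i))\,w_j(\pi(j))\big]=-\frac{(w_i,w_j)}{N-1}.$$
Hence $W=\sum_iw_i(\pi(i))$ satisfies $\mathbb EW^2\le cN/(N-1)$. Since $c=\mathbb E[wW]$, Cauchy–Schwarz gives $c/N\le\mathbb Ew^2/(N-1)$. This is the case $t=1$.

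Now reveal the values of $\pi$ in random order. After $j$ steps, the remaining bijection is uniform on $N-j$ points. By the case $t=1$, the next step multiplies the expected conditional variance of $w$ by at least $1-1/(N-j-1)$. For $t\le N-1$, the product of these factors over $j<t$ is $1-t/(N-1)$. This proves (A.3), the case $t=N$ being trivial.

*Step 2: a general bound.* Let $Z=(Z_i)$ have independent coordinates, let $\pi$ be as in Step 1, and let $Z$, $\pi$ and $\omega$ be independent. Suppose $f$ is a function of $\omega$, $\pi|_S$ and $(Z_i)_{i\in I}$, where:

- $S=S(\omega)$ has at most $t$ elements and is uniform given its size;
- $I=I(\omega,\pi|_S)$ satisfies $P(i\in I\mid\pi)\le p$ for every $i$.

We claim that
$$\operatorname{Var}\mathbb E[f\mid Z,\pi]\le\Big(p+\frac t{N-1}\Big)\operatorname{Var}f.\tag{A.4}$$

For fixed $(\omega,\pi)$, let $f=\sum_\Lambda f_\Lambda$ be the orthogonal decomposition over sets $\Lambda$ of coordinates of $Z$ (Efron and Stein, 1981). We have $f_\Lambda=0$ unless $\Lambda\subset I$. For nonempty $\Lambda$, Cauchy–Schwarz therefore gives $(\mathbb E_\omega f_\Lambda)^2\le p\,\mathbb E_\omega f_\Lambda^2$. The $\mathbb E_\omega f_\Lambda$ are the components of $\mathbb E[f\mid Z,\pi]$. Summing over $\Lambda$ yields
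$$\mathbb E\operatorname{Var}\big(\mathbb E[f\mid Z,\pi]\ \big|\ \pi\big)\le p\operatorname{Var}f.$$

Next put $w=\mathbb E[f\mid\pi]-\mathbb Ef$. Since $\mathbb E[f\mid\omega,\pi]$ is a function of $(\omega,\pi|_S)$, inequality (A.3) gives
$$\mathbb Ew^2=\mathbb E\big[\mathbb E[w\mid\omega,\pi|_S]\,(f-\mathbb Ef)\big]\le\Big(\frac t{N-1}\,\mathbb Ew^2\operatorname{Var}f\Big)^{1/2}.$$
So $\mathbb Ew^2\le t\operatorname{Var}f/(N-1)$. Adding the two bounds proves (A.4).

*Step 3: the two claims.* For (a), apply (A.4) with $N=n$, $S=\bigcup_{j\in J}S_j'$, $I=\bigcup_{j\in J}I_j$, $t=|J|k$ and $p=3|J|k/n$.

For (b), condition on $\mathcal G_{\{1\}}$. The rows outside $I_1$ remain iid, and $\pi$ is uniform on the remaining $N=n-k$ points. Apply (A.4) conditionally to $\phi_{12}$, with $\omega=\omega_2$, $S=S_2'\setminus S_1'$ and $I=I_2\setminus I_1$. The factor is $3k/n+k/(n-k-1)\le5k/n$. Taking expectations finishes the proof. ∎

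**Proof of Lemma 2.** Put $\psi_i^\circ=\mathbb E[\phi_{ij}\mid\mathcal G_{\{i\}}]-\Delta$ for any $j\ne i$. By Jensen's inequality, $\|\psi_i^\circ\|_q\le\nu$ and $\mathbb E(\psi_i^\circ)^2\le v_0+v_1\le ms_m^2$.

Let $L=\nu m^{1/q}=me_m$, and let $f_i$ be $\psi_i^\circ\mathbf 1\{|\psi_i^\circ|\le L\}$ minus its mean. Then $|f_i|\le2L$, and with (A.2) we obtain
$$\mathbb Ef_i^2\le ms_m^2,\qquad\mathbb Ef_i^4\le4m^3e_m^2s_m^2,\qquad\|\psi_i^\circ-f_i\|_2^2\le me_m^2 .$$
Define
$$A=\frac2m\sum_i\big(f_i-\mathbb E[f_i\mid\mathcal F]\big),\qquad R=H_m-\theta-A .$$

By (3.1), $R=\frac2m\sum_i\rho_i+\binom m2^{-1}\sum_{i<j}\chi_{ij}$. Here $\rho_i$ is obtained by centering $\mathbb E[\phi_{ij}\mid\mathcal F,\omega_i]-\Delta-f_i$ given $\mathcal F$. Lemma 1(b) and $k/n\le1/m$ give
$$\|\rho_i\|_2\le\nu\sqrt{5/m}+\sqrt m\,e_m\le C\sqrt m\,e_m.$$
The $\rho_i$ are conditionally iid and centered, and the $\chi$ term has $L^2$ norm at most $2\nu/m\le2e_m$. Thus $\|R\|_2\le Ce_m$.

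Let $Q=\mathbb E[f_1^2\mid\mathcal F]$. Applying Lemma 1(a) to $f_1^2$ and to $f_1$ gives
$$\operatorname{Var}Q\le20\frac{mk}n\,m^2e_m^2s_m^2,\qquad\mathbb E\big(\mathbb E[f_1\mid\mathcal F]^2\big)\le5\frac{mk}ns_m^2.\tag{A.5}$$
By (A.1),
$$\mathbb EA^4\le C\big(m^{-2}\mathbb EQ^2+m^{-3}\mathbb Ef_1^4\big)\le C\big(s_m^4+e_m^2s_m^2\big).$$
Finally, $\mathbb E[A^2\mid\mathcal F]=\frac4m\big(Q-\mathbb E[f_1\mid\mathcal F]^2\big)$, so (A.5) gives the last bound of the lemma. ∎

**Proof of Lemma 3.** For $N\ge r$, let $U_N$ be the U-statistic with kernel $\kappa$ on $N$ rows. Its component of degree $j$ has variance $\binom rj/\binom Nj\le(r/N)^j$ times that of the corresponding component of $\kappa$ (Hoeffding, 1948). Hence
$$U_N-\Delta=\frac rN\sum_{i\le N}\kappa_1(Z_i)+U_N',\qquad\|U_N'\|_2\le\frac{r\nu}N,\tag{A.6}$$
and the two terms are orthogonal.

By the definition of $\kappa$, $U_N$ is the mean of $\phi_{12}$ when its labels are assigned to the $N$ rows by a uniform injection. The standard design is invariant in law under relabeling of the rows, so $\mathbb E[\theta\mid Z_1,\dots,Z_n]=U_n$. This gives $h^2\le v_0$, and hence $h^2+4v_1/B\le s^2$. For row-wise muting $\theta=U_n$, so (A.6) and (3.1) give the last claim of the lemma.

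Given a block, its $\ell$ grove scores are iid with mean $U_b$. Therefore
$$\tau_0^2=\Big(1-\frac1\ell\Big)\frac{\operatorname{Var}U_b}G+\frac{s_m^2}{G\ell}.\tag{A.7}$$
The lower bound follows from $\ell\ge2$, $\operatorname{Var}U_b\ge r^2\zeta/b\ge Gh^2$, $s_m^2\ge4v_1/m$ and $G\ell m\le B$.

For the upper bound, (2.3) gives $r/b\le2/m$ and $n/(Gb)\le1+1/b\le1+1/m$. Inserting (A.6) and (3.1) into (A.7),
$$\tau_0^2\le\Big[\Big(1-\frac1\ell\Big)h^2+\frac{v_0}\ell+\frac{4v_1}B\Big]+\frac1m\Big(h^2+\frac{4v_1}B\Big)+\frac{C\nu^2}{Gm^2}.$$
By (2.3) and (3.2), the last two terms are at most $CG\nu^2\epsilon^2$. The bracket is at most $s^2$ because $h^2\le v_0$. It is also at most $h^2+C\nu^2/B$, because $v_0\le10k\nu^2/n$ and $\ell\ge3Bk/n$. ∎

**Proof of Lemma 4.** We treat $V_g^0-U_b$ and $U_b-\Delta$ separately, where $U_b$ is computed on block $g$. From (2.3), (3.2) and (A.7),
$$e_m\le12G\delta,\qquad v_0\le\frac{2s_m^2}G,\qquad\frac{s_m^2}\ell\le G\tau^2,\qquad\frac{r^2\zeta}b\le\operatorname{Var}U_b\le G\tau^2 .$$

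With $A$ and $R$ from Lemma 2, define functions $a$ and $c$ of a grove score by
$$a(H_m)=\mathbb E[A\mid H_m],\qquad c(H_m)=\mathbb E[\theta-\Delta+R\mid H_m].$$
Then $H_m-\Delta=a(H_m)+c(H_m)$, and
$$\|a(H_m)\|_4\le C(s_m+e_m),\qquad\|c(H_m)\|_2\le C(s_m/\sqrt G+e_m).$$
Every grove score in Algorithm 1 has the law of $H_m$, so these statements hold for it as well.

Now $V_g^0-U_b$ is the sum of two averages over the $\ell$ groves, one of $a$ and one of $c$, each centered given the block. The groves are iid given the block. By (A.1), the first average has $L^4$ norm at most $C(\sqrt G\tau+e_m)$. The second has $L^2$ norm at most $C(\tau+e_m)$. Assign the first to $A_g$ and the second to $R_g$.

In (A.6) we have $\|U_b'\|_2\le2\nu/m\le2e_m$, so we assign $U_b'$ to $R_g$. For the linear term, consider the operator
$$f\mapsto\big(\mathbb E[f\mid Z_i]-\mathbb Ef\big)_{i\le r}$$
from $L^p(F^r)$ to the $\ell^p$ sum of $r$ copies of $L^p(F)$. Its norm is at most 1 for $p=2$, by orthogonality, and at most 2 for $p=\infty$. By the Riesz–Thorin theorem, its norm is at most 2 for $p=q$. Thus $r^{1/q}\|\kappa_1\|_q\le2\nu$.

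Split $\kappa_1$ at the level $2\nu(b/r)^{1/q}$ and center both parts. By (A.2), the contribution of the tail to $\frac rb\sum_i\kappa_1(Z_i)$ has variance at most
$$4\nu^2(r/b)^{2-2/q}\le16e_m^2.$$
Assign it to $R_g$. The remaining part is a sum of independent centered terms bounded by $8e_m$, with total variance at most $G\tau^2$. Its fourth moment is at most $3G^2\tau^4+64e_m^2G\tau^2$. Assign it to $A_g$.

Finally, assign to $A_g$ the Gaussian noise, whose $L^4$ norm is at most $C\sqrt G\tau$. All the pieces are centered and depend only on block $g$ and its own randomization. ∎

**Proof of Lemma 5.** We may assume that $D=D(x,w)\le1/4$. The Euclidean norm $\varrho$ of $x+w$ satisfies $|\varrho-1|\le D$. Also
$$\sum_g|x_g+w_g|^3\le4\Big(\sum_gx_g^2\Big)^{1/2}\Big(\sum_gx_g^4\Big)^{1/2}+4\Big(\sum_gw_g^2\Big)^{3/2}\le CD .$$
The Berry–Esseen theorem puts the distribution function within $CD$ of $\Phi(\cdot/\varrho)$, which is within $CD$ of $\Phi$. ∎

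**Proof of Theorem 1.** Let $m=\lfloor B/G\rfloor$. By (3.2), $G\epsilon\le G\epsilon^{1-2/q}\le10G\delta^2/s^2\to0$. Thus $m\to\infty$ and $Gm/B\to1$. Eventually $e_m\le2G\delta$, so $e_m^2=o(Gs^2)$.

Also by (3.2), $v_0\le5(Bk/n)s^2=o(s^2)$. As $\nu/B\le\delta$, equation (3.1) now gives $4v_1/B\sim s^2$ and $s_m^2\sim Gs^2$.

In $\bar V-\hat\Delta$ the term $\theta$ cancels. The $\psi$ terms contribute variance $4v_1(1/(Gm)-1/B)=o(s^2)$. The $\chi$ terms contribute $O(e_m^2/G+\delta^2)=o(s^2)$. Hence $(\bar V-\hat\Delta)/s\to0$ in $L^2$.

Apply Lemma 2 to each grove, writing $V_g=\theta+A_g+R_g$. Set
$$x_g=\frac{A_g}{Gs},\qquad w_g=\frac{\theta-\Delta+R_g}{Gs}.$$
The pairs $(A_g,R_g)$ are iid and centered given $\mathcal F$. The bounds of Lemma 2 give
$$\mathbb E\sum_gx_g^4=O(1/G),\qquad\mathbb E\sum_gw_g^2+\mathbb E\Big(\sum_gw_g\Big)^2\to0,\qquad\sum_g\mathbb Ex_g^2\to1 .$$
Since $mk/n\to0$, its last bound also gives $\sum_g\mathbb E[x_g^2\mid\mathcal F]\to1$ in $L^1$.

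The Berry–Esseen theorem, applied given $\mathcal F$, shows that $\sum_gx_g\overset d\to\mathcal N(0,1)$. This proves the normal limits of $\bar V$ and $\hat\Delta$. Chebyshev's inequality given $\mathcal F$ shows that $\sum_gx_g^2\overset p\to1$, so $D(x,w)\overset p\to0$.

If $\Delta/s$ is bounded, Lemma 5 with $w_g+\Delta/(Gs)$ in place of $w_g$ gives the convergence of $\hat J$. Since $N_0\to\infty$, we obtain $\tilde p-(1-\Phi(\bar V/s))\overset p\to0$, and the last claim follows. ∎

**Proof of Proposition 3.** Take one test point with $y=0$ and one standard normal feature $X$, muted by exclusion. The seeds $\xi$ are standard normal. For $K>0$, let the muted tree be the constant $(1+(1+K)/B)^{1/2}$. Put $\rho=Kn/(Bk)$, which tends to 0. For large $n$ define the problems
$$\mathsf Q_K:\quad T=1+\sqrt{\rho/k}\sum_{i\in S}X_i+\sqrt{1-\rho+K/B}\;\xi,$$
$$\mathsf P_{K,u}:\quad T=1-u/\sqrt B+\xi,\qquad u\in\mathbb R .$$

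Under $\mathsf Q_K$, given the subsample labels, $(T_1,\dots,T_B)$ is Gaussian with mean $\mathbf 1$ and covariance $\Sigma+\Gamma$. Here $\Sigma=I+(K/B)\mathbf 1\mathbf 1^\top$, the diagonal of $\Gamma$ is zero, and
$$\Gamma_{ij}=\frac\rho k\Big(|S_i\cap S_j|-\frac{k^2}n\Big),\qquad i\ne j .$$
Since $\mathbb E\Gamma=0$, we have $\operatorname{Var}\bar T=(1+K)/B$, and so $\Delta=0$. Conditioning on the labels also gives $s^2\ge4(1+K)/B$.

Under $\mathsf P_{K,u}$, direct calculation gives $s\sim2/\sqrt B$ and $\Delta/s\to u$. The family consists of the $\mathsf Q_K$ and the $\mathsf P_{K,u}$ with $u>0$. Along each sequence $\nu=O(1)$ for $q=4$, and $B\epsilon^{3/2}\to0$. Corollary 1(b) therefore applies with any $G\to\infty$ such that $GB\epsilon^{3/2}\to0$.

The overlap $|S_i\cap S_j|$ is hypergeometric, with variance at most $k^2/n$. The Frobenius norm of $\Gamma$ thus satisfies
$$\mathbb E\|\Gamma\|_F^2\le B^2\rho^2/n=K^2n/k^2\to0 .$$
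Because $\Sigma\succeq I$, the eigenvalues $\mu_i$ of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$ satisfy $\sum_i\mu_i^2\le\|\Gamma\|_F^2$. When $\|\Gamma\|_F\le1/2$, the Kullback–Leibler divergence of $\mathcal N(\mathbf 1,\Sigma+\Gamma)$ from $\mathcal N(\mathbf 1,\Sigma)$ is
$$\tfrac12\sum_i\big(\mu_i-\log(1+\mu_i)\big)\le\tfrac12\|\Gamma\|_F^2.$$

The law $\mathcal N(\mathbf 1,\Sigma)$ is the mixture of the laws of the predictions under $\mathsf P_{K,u}$ over $u\sim\mathcal N(0,K)$. By Pinsker's inequality, the joint law of predictions and labels under $\mathsf Q_K$ is within $o(1)$ in total variation of the corresponding mixture. Fatou's lemma gives
$$\liminf_n\mathsf Q_K(\text{reject})\ge\int_0^\infty\Phi(u-z_\alpha)\,\mathcal N(0,K)(du).$$
The right side tends to $1/2$ as $K\to\infty$. ∎

**Proof of Proposition 4.** Take one test point with $y=0$, constant training responses, and one feature muted by exclusion.

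In the first problem, the feature is Bernoulli$(a/n)$ and the seed $\xi$ is uniform on $[0,1]$. Let $W$ be the indicator that the subsample contains a feature equal to 1 or that $\xi\le a/B$. Set $T=(1+\epsilon^{-1/q}W)/2$. Let the muted tree be the constant $t=(\mathbb E\bar T^2)^{1/2}$, so that $\Delta=0$.

We have $\mathbb EW=1-(1-a/n)^k(1-a/B)\in[a\epsilon/2,a\epsilon]$. Two trees can both have $W=1$ through a common row or through two distinct causes, so
$$\mathbb E[W_1W_2]\le ak^2/n^2+(a\epsilon)^2\le2\epsilon^2 .$$
Thus $\|T_1T_2\|_q\le5/4$. Since $\epsilon^{-1/q}\le B$, also $\|T_1^2\|_q/B\le1$. Hence $\nu\le5$.

In the second problem, the feature is identically 0, $T\equiv1/2$, and the muted tree is the same constant $t$. Here $s=\nu=0$. By Jensen's inequality,
$$\Delta=t^2-\tfrac14\ge\tfrac12\epsilon^{-1/q}\,\mathbb EW\ge\tfrac14a\epsilon^{1-1/q}.$$

In the first problem, with probability at least $1-3a$, all $n$ features are 0 and all $2B$ seeds exceed $a/B$. On this event the test sees exactly what it would see in the second problem. ∎

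**Proof of Proposition 5.** For $t\in[0,2u]$ put $w_t=t\kappa_1/\sqrt{n\zeta}$. Since $|\kappa_1|\le4$ and $\sqrt{n\zeta}=nh/r\to\infty$, we have $\sup|w_t|\to0$. Thus $dF_{n,t}=(1-w_t)\,dF_n$ defines a probability law for large $n$.

The kernel $\kappa$ is bounded and does not depend on the law of the rows, so
$$\Delta(F_{n,t})=\mathbb E_{F_n}\Big[\kappa\prod_{i\le r}\big(1-w_t(Z_i)\big)\Big].$$
The terms of degree at least two in the product have total squared $L^2$ norm
$$(1+t^2/n)^r-1-rt^2/n=O(k^2/n^2).$$
The terms of degree one contribute $-th$. Hence $\Delta(F_{n,t})=\Delta-th+O(k/n)$, uniformly in $t$. By continuity, there are $t_n\to u$ with $\Delta(F_{n,t_n})=0$.

Let $L_n=\prod_{i\le n}(1-w_{t_n}(Z_i))$. Under $F_n$, the variables $w_{t_n}(Z_i)$ are iid, centered and uniformly small, with total variance $t_n^2$. So $\log L_n\overset d\to\mathcal N(-u^2/2,u^2)$. With $c=\exp(uz_\alpha-u^2/2)$,
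$$\mathbb E_{F_n}\Psi_n-c\,\mathbb E_{F_{n,t_n}}\Psi_n\le\mathbb E_{F_n}(1-cL_n)_+\to\Phi(u-z_\alpha)-c\alpha .$$
The assumption on the level now gives the upper bound.

For attainment, Lemma 3 with $\gamma=G\epsilon$ gives $\tau^2\le h^2+C(1/B+G^2\epsilon^2)=(1+o(1))h^2$. The claim follows from (3.3). ∎
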